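# Sharpening in Dirac Delta Regression: Fewer Samples, Reversed Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirac Delta Regression (DDR) estimates a conditional density by regressing kernel density functions of the outcome on the covariates. It then *sharpens* the fit by subtracting a threshold and renormalizing. We determine what this last step achieves when the noise level $\sigma$ is small, the regression function has smoothness $s>1$ in $d$ dimensions, and the regressor is a stable local linear smoother. Without sharpening, any non-trivial accuracy requires order $\sigma^{-d}$ samples. With sharpening, the exact order is $\sigma^{-\alpha}$, where $\alpha=\min\{d,\,2+2(d-2)/(s+1)\}$. One scalar threshold therefore lowers the exponent precisely when $d\ge3$. Between the two sample sizes, the minimax relative squared error converges to a universal constant of about $1.66\%$. The gain has a price. Every tuning that obtains it returns an Epanechnikov density whatever the true shape, and every asymptotically minimax tuning reports a variance that *decreases* as the true variance increases. A patient-specific threshold removes the reversal.

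**Keywords:** Conditional Density Estimation, Sharpening, Minimax Risk, Curse of Dimensionality

## 1. The Problem

A conditional density tells a patient both the likely outcome of a treatment and how far the realized outcome may stray from it. Strobl and Visweswaran (2019) introduced *Dirac Delta Regression* (DDR) to estimate such densities from clinical trials. DDR replaces each outcome with a Gaussian bump of width $h$ and regresses the bumps on the covariates. It finally subtracts a constant $\eta$ from the fitted density, discards the negative part and rescales. The authors call this step *sharpening*. They report that it helps considerably in high dimensions, but their consistency theorem concerns only the fit before sharpening.

It is not obvious why sharpening should interact with dimension, since it acts only on the outcome and uses the same $\eta$ for all patients. We ask two questions. Can sharpening reduce the order of the required sample size? If so, what does the sharpened density estimate?

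We study outcomes $Y=m(X)+\sigma e$ with small $\sigma$. The density at a covariate value $x$ then resembles the density at $x'$ only if $|x-x'|$ is of order $\sigma$, in the worst case, however smooth $m$ may be. A trial with $n\ll\sigma^{-d}$ patients typically contains no such neighbor. This is a natural small sample regime for DDR, whose original simulations include a model with outcome law $\mathcal N(X_1,0.1)$, 200 samples and up to 20 covariates.

> Sharpening lowers the required sample size from $\sigma^{-d}$ to exactly $\sigma^{-2-2(d-2)/(s+1)}$ when $d\geq3$. It can do so in only one way: by oversmoothing the outcome and keeping the tip of the fitted curve. Noisier patients have lower tips, so they receive narrower densities.

Section 3 describes the mechanism, and Section 4 states the results. Section 5 quantifies the reversal and repairs it. The Appendix contains all proofs.

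## 2. Related Work

Regression on kernel density functions goes back to Fan, Yao and Tong (1996). Reisach et al. (2025) recently combined the idea with neural networks and trees. Minimax rates for conditional densities are known under squared error (Efromovich, 2007), total variation (Li, Neykov and Balakrishnan, 2021) and scoring rules (Kunkel, Trabs and Gneiting, 2026). These results hold the smoothness class of the density fixed as $n$ grows. They therefore do not describe densities that are narrow relative to the spacing of the design.

Other investigators have analyzed corrections that turn an estimate into a proper density. Gajek (1986) and Glad, Hjort and Ushakov (2003) showed that subtracting the constant that restores unit mass never increases the integrated squared error. Izbicki and Lee (2016) use this correction for conditional densities and also remove small bumps. Such guarantees say that post-processing preserves a rate. We know of no earlier result in which thresholding and renormalizing improves the dependence on the covariate dimension. The "data sharpening" of Choi and Hall (1999) is a different operation that moves the observations.

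Several of our ingredients have precedents. Non-linear estimators can beat all linear ones (Donoho and Johnstone, 1998). Large bandwidths turn local likelihood into a parametric fit (Hjort and Jones, 1996), and thresholded quadratics give Epanechnikov densities (Martins et al., 2020). The mode of a kernel estimate is an M-smoother (Chu et al., 1998). The height of that mode will turn out to behave like the variance estimator of Härdle and Tsybakov (1997), whose sensitivity to the slope of the mean was noted by Fan and Yao (1998).

Finally, one can avoid the small noise difficulty by estimating the mean first and smoothing the residuals (Hyndman, Bashtannyk and Grunwald, 1996; Hansen, 2004). We do not claim that DDR beats these two-stage methods. We show that it beats the linear estimators without forming residuals, and we find the exact size and cost of the improvement. Table 1 summarizes the comparison.

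| Estimator | Order of sample size | Reported variance |
|---|---|---|
| Linear estimators; DDR without sharpening | $\sigma^{-d}$, exact | |
| DDR | $\sigma^{-2-2(d-2)/(s+1)}$, exact | reversed |
| DDR with threshold (5) | $\sigma^{-2-2(d-2)/(s+1)}$, sufficient | correct |
| DDR with threshold (6) | $\sigma^{-d/s}$, optimal among all methods | constant |

*Table 1: Results of this paper for $d\ge3$.*

## 3. Algorithm Design

### 3.1 Setup

Fix one treatment arm. The covariates $x_1,\dots,x_n$ and the target patient $x$ lie in a ball $\mathcal X\subset\mathbb R^d$ of diameter one. We condition on the covariates and observe
$$Y_i=m(x_i)+\sigma e_i,\qquad i=1,\dots,n.$$
Fix $s>1$ and let $k=\lceil s\rceil-1$. The Hölder class $\mathcal H^s$ contains the functions whose partial derivatives of orders $1,\dots,k$ are bounded by one, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant one.

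We define risks under *standard noise*, where the $e_i$ are independent $\mathcal N(0,1)$ variables. We also examine the output under *general noise*. There the $e_i$ are independent and centered, $\mathbb E\exp(|e_i|/C_0)\le2$ for a constant $C_0$, and $\mathbb Ee_i^2=v(x_i)$ for a fixed continuous function $v$. General noise may be heteroskedastic, skewed or bimodal.

All limits are taken along a sequence $\sigma\to0$. The sample size, design, tuning and function $m\in\mathcal H^s$ may change along the sequence.

### 3.2 Dirac Delta Regression

Let $\delta_h$ be the $\mathcal N(0,h^2)$ density. A linear smoother has weights $w_i$ that depend on $x$ and the design. DDR computes
$$\widehat g(z)=\sum_iw_i\,\delta_h(z-Y_i),\qquad Z=\int\widehat g_+,\qquad \widehat f=\frac{(\widehat g/Z-\eta)_+}{\int(\widehat g/Z-\eta)_+}.\tag{1}$$
These are the three steps of the original algorithm, carried out on the real line instead of a grid. We set $\widehat f=0$ if the last numerator vanishes. A *tuning* is a non-random triple $(w,h,\eta)$ with $h>0$ and $\eta\ge0$. It may depend on $\sigma$, $s$ and the design, but not on $m$.

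### 3.3 Loss Function

Under standard noise the target $f$ is the $\mathcal N(m(x),\sigma^2)$ density. We use the relative integrated squared error and its worst-case truncated mean:
$$\mathcal L=\frac{\int(\widehat f-f)^2}{\int f^2},\qquad R(w,h,\eta)=\sup_{m\in\mathcal H^s}\mathbb E\min\{\mathcal L,1\}.$$
The zero function has loss one. We therefore call a sequence of tunings *informative* if $\limsup R<1$.

### 3.4 What Sharpening Computes

Suppose that $\sum_iw_i=1$, and define
$$\rho(t)=2h^2\big(1-e^{-t^2/2h^2}\big),\qquad Q(z)=\sum_iw_i\,\rho(Y_i-z).$$
Then $\widehat g=\delta_h(0)(1-Q/2h^2)$. We obtain the exact identity
$$\widehat f\propto(\beta-Q)_+,\qquad \beta=2h^2\big(1-\eta Z/\delta_h(0)\big).\tag{2}$$

The rest of this subsection provides intuition only. If $h$ is large, then $\rho(t)\approx t^2$ and
$$Q(z)\approx\widehat V+(z-\widehat m)^2,\qquad \widehat m=\sum_iw_iY_i,\qquad \widehat V=\sum_iw_i(Y_i-\widehat m)^2 .$$
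The output is thus a parabolic cap with center $\widehat m$ and squared half-width $\beta-\widehat V$. The minus sign produces the reversal.

A single threshold works for all $m$ only if $\widehat V$ is accurate to order $\sigma^2$. A smoother of bandwidth $r$ gives $\widehat V$ a bias of order $r^{s+1}$ and a standard deviation of order $\sigma r/\sqrt{nr^d}$. We therefore expect the constraints
$$r^{s+1}\lesssim\sigma^2,\qquad n\,r^{d-2}\sigma^2\gtrsim1.\tag{3}$$
Increasing $r$ helps with the second constraint exactly when $d\ge3$.

## 4. Theory

We first require a regular design. Let $N(t)=\#\{i:|x_i-x|\le t\}$. Let $p(u)$ be the vector of monomials of degree at most $\lceil s\rceil$, and put
$$\Gamma_r=\frac1{nr^d}\sum_{|x_i-x|\le r}p\Big(\frac{x_i-x}r\Big)\,p\Big(\frac{x_i-x}r\Big)^{\!\top}.$$

**Assumption 1.** For a constant $D$, we have (a) $N(t)\le Dnt^d$ for all $t>0$, and (b) $\Gamma_r\succeq I/D$ whenever $(D/n)^{1/d}\le r\le1$.

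An i.i.d. design with density bounded above and below satisfies this assumption with probability $1-O(1/D)$; see Appendix 7.1. We next specify the regressors.

**Assumption 2.** For a constant $\Lambda$ and some bandwidth $r>0$, we have

(a) $\sum_iw_i=1$ and $\sum_i|w_i|\big(1+\big|\log(|x_i-x|/r)\big|\big)\le\Lambda$;

(b) $w_i=0$ whenever $|x_i-x|>r$.

The weights are otherwise arbitrary and may be negative. We use part (b) only to control $Z$. It can be deleted if the weights are non-negative or if the division by $Z$ is omitted.

The standard example is local polynomial regression (Tsybakov, 2009):
$$w_i=\frac1{nr^d}\,p(0)^\top\Gamma_r^{-1}\,p\Big(\frac{x_i-x}r\Big)\mathbb 1\{|x_i-x|\le r\}.\tag{4}$$
We fix $\Lambda$ large enough to admit these weights and local averages. Let $R^*$ be the infimum of $R$ over all tunings that satisfy Assumption 2.

We need two constants. Let $\mathrm{Epa}(b,W)$ be the Epanechnikov density proportional to $(W-(t-b)^2)_+$. It has mean $b$ and variance $W/5$. The member of this family closest in $L^2$ to the standard normal density $\phi$ is $\mathrm{Epa}(0,W_*)$, where
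$$W_*\approx3.993,\qquad \varepsilon_*=\frac{\|\mathrm{Epa}(0,W_*)-\phi\|_2^2}{\|\phi\|_2^2}\approx0.0166 .$$

The main result follows.

**Theorem 1.** *Let $\alpha=\min\{d,\,2+2(d-2)/(s+1)\}$. Under Assumption 1,*
$$R^*\longrightarrow\begin{cases}1&\text{if } n\sigma^\alpha\to0,\\ \varepsilon_*&\text{if } n\sigma^\alpha\to\infty\text{ and }n\sigma^d\to0,\\ 0&\text{if } n\sigma^d\to\infty.\end{cases}$$
*If we require $\eta=0$, then the limit in the middle regime is one.*

The middle regime exists exactly when $d\ge3$. For $d=10$ and $s=3$, sharpening lowers the exponent from 10 to 6. For every $d\geq 3$, the exponent tends to 2 as $s$ grows.

No choice of linear regressor can replace sharpening, even outside Assumption 2. Call an estimator *linear* if it has the form $\sum_iK_i(z-Y_i)$ with arbitrary non-random $K_i\in L^2(\mathbb R)$. This class contains the conditional kernel density estimator. It also contains $\widehat g$ for every linear smoother, including kernel ridge regression with any kernel.

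**Proposition 1.** *Under Assumption 1, if $n\sigma^d\to0$, then every sequence of linear estimators has $\liminf\sup_m\mathbb E\mathcal L\ge1$. In the middle regime, for every $\epsilon>0$, DDR with a randomized threshold achieves $\limsup\sup_m\mathbb E\mathcal L\le\varepsilon_*+\epsilon$.*

Both halves concern the untruncated loss. The randomization serves only to control rare, very narrow outputs.

We now describe the output itself.

**Definition 1.** Let $b,W=O_p(1)$. We write $\widehat f\simeq\mathrm{Epa}(b,W)$ if $t\mapsto\widehat f(m(x)+\sigma t)$ is a positive multiple of $\Psi_+$, where:

- $\Psi(t)=W-(t-b)^2+o_p(1)$ uniformly on bounded sets;
- for each $\epsilon>0$, with probability tending to one, $\Psi(t)<0$ whenever $|t-b|\ge\sqrt{W_+}+\epsilon$.

When $W$ is positive and bounded away from zero, the rescaled output is therefore uniformly close to $\mathrm{Epa}(b,W)$. The variance of $\widehat f$ is then $\sigma^2(W/5+o_p(1))$.

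**Theorem 2.** *Suppose that Assumption 1 holds in the middle regime. Use the weights (4) with $r=\sigma^{2/(s+1)}(n\sigma^\alpha)^{-1/d}$, any fixed $h>0$, and*
$$\eta=\delta_h(0)\Big(1-\frac{c\,\sigma^2}{2h^2}\Big),$$
*where $c=O_p(1)$ may depend on the data in any way. Then, under general noise,*
$$\widehat f\simeq\mathrm{Epa}\big(0,\;c-v(x)\big).$$

All patients share the same $c$. Among patients with $v(x)<c$, DDR therefore ranks uncertainty in the reverse of the true order. Selecting $c$ from a bounded range by cross-validation does not change this conclusion.

One may hope that another smoother or bandwidth gives the same gain without the reversal. The next theorem rules this out.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $n\sigma^d\to0$, and the tunings are informative.*

*(a) We have $h/\sigma\to\infty$ and $\eta/\delta_h(0)=1-O(\sigma^2/h^2)$. Some weight is negative for all small $\sigma$.*

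*(b) For every sequence $m\in\mathcal H^s$, there are bounded non-random $b$ and $c$, which do not depend on the noise law, such that under general noise*
$$\widehat f\simeq\mathrm{Epa}\big(b,\;c-v(x)-\zeta\big).$$
*The random variable $\zeta$ has mean zero and bounded variance.*

*(c) If moreover $R\to\varepsilon_*$, then under general noise*
$$\widehat f\simeq\mathrm{Epa}\big(0,\;1+W_*-v(x)\big).$$

Part (a) says that the approximate Dirac delta must be much *wider* than the density being estimated. Part (b) says that skewness and multimodality of the noise leave no trace in the shape of the output.

## 5. Consequences and Refinements

### 5.1 The Size of the Reversal

Table 2 evaluates the limit in Theorem 3(c). Doubling a patient's true standard deviation from $\sigma$ to $2\sigma$ halves the reported one. A Gaussian outcome for that patient then usually falls where DDR reports zero density.

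| True standard deviation | $0.5\sigma$ | $\sigma$ | $1.5\sigma$ | $2\sigma$ |
|---|---|---|---|---|
| Reported standard deviation | $0.97\sigma$ | $0.89\sigma$ | $0.74\sigma$ | $0.45\sigma$ |
| Probability outside the reported support | 0.00 | 0.05 | 0.27 | 0.62 |

*Table 2: Limiting output of every asymptotically minimax tuning in the middle regime, for Gaussian outcomes.*

### 5.2 Patient-Specific Thresholds

The peak height $\widehat H=\max_z\widehat g(z)$ contains the patient's variance, but a common threshold uses it with the wrong sign. Consider instead $\widehat f\propto(\widehat g-\eta_x)_+$ with one of the thresholds
$$\eta_x=6\widehat H-5\,\delta_h(0),\tag{5}$$
$$\eta_x=\widehat H-\delta_h(0)\,\frac{W_*\sigma^2}{2h^2}.\tag{6}$$

**Proposition 2.** *Suppose that Assumption 1 holds and $h$ is fixed.*

*(a) In the middle regime, the weights of Theorem 2 and threshold (5) give $\widehat f\simeq\mathrm{Epa}(0,5v(x))$ under general noise.*

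*(b) If $n\sigma^{d/s}\to\infty$, then suitable weights (4) and threshold (6) give $R\to\varepsilon_*$. If $n\sigma^{d/s}\to0$, then every estimator that returns a probability density has $R\to1$.*

Threshold (5) has no tuning parameter and reports the correct variance whenever $v(x)>0$. Part (b) gives the usual sample size for locating $m(x)$ to within $\sigma$. It shows that the exponent $\alpha$ is caused by sharing one threshold across patients.

## 6. Conclusion

We showed that sharpening changes the sample size exponent of DDR from $d$ to $\min\{d,\,2+2(d-2)/(s+1)\}$, and that no stable local smoother does better. Throughout the range of improvement, a small integrated squared error coexists with a fixed shape and a reversed variance. Users who want patient-specific uncertainty in this range should let the threshold depend on the patient.

The results are asymptotic, pointwise in $x$, and specific to the Gaussian $\delta_h$. The lower bounds concern tunings that do not depend on the outcomes. We have not verified Assumption 2 for the spline kernel ridge regression used by Strobl and Visweswaran, so we do not claim to explain their particular experiments.

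## 7. Appendix

### 7.1 Preliminaries

DDR and the linear estimators are translation equivariant, so we take $x=0$ and $m(0)=0$. We prove statements for arbitrary sequences $m\in\mathcal H^s$, which makes them uniform over the class. The letter $C$ denotes a changing positive constant, and $U$ denotes a standard normal variable. Write
$$m_i=m(x_i),\qquad \mu_i=m_i/h,\qquad \xi=\sigma/h,\qquad \bar\eta=\eta/\delta_h(0).$$
Note that $|m_i|\le\sqrt d\,|x_i|$. By (2), $\widehat f\propto F_+$, where
$$F=\kappa-\Delta-Q,\qquad \kappa=2h^2(1-\bar\eta),\qquad \Delta=2h^2\bar\eta\,(Z-1).$$
Since $\int\widehat g=1$, we have $1\le Z\le\Lambda$ and $Z-1=\int\widehat g_-$. In particular, $\Delta\geq0$. We also have
$$0\le\rho(t)\le t^2,\qquad|\rho'(t)|\le2\min\{|t|,h\},\qquad|\rho''|\le2,\qquad|\rho'''|\le C/h.$$
Define
$$b_0=\frac1{\sigma^2}\sum_iw_i\rho(m_i),\qquad b_1=\frac1{2\sigma}\sum_iw_i\rho'(m_i),$$
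$$V=\frac1{\sigma^2}\sum_iw_i^2\rho'(m_i)^2,\qquad\zeta=\frac1\sigma\sum_iw_i\rho'(m_i)e_i .$$
The variable $\zeta$ is $\mathcal N(0,V)$ under standard noise and has variance $O(V)$ under general noise.

For $M>1$, let $\mathcal S_M=\{i:r/M\le|x_i|\le Mr\}$. Assumption 2(a) gives
$$\sum_{i\notin\mathcal S_M}|w_i|\le\Lambda/\log M.\tag{7}$$

*The standard weights.* In the range of Assumption 1(b), the weights (4) reproduce polynomials of degree $\lceil s\rceil$ and satisfy $|w_i|\le C/(nr^d)$. Equal weights on the ball satisfy the same bound because $N(r)\ge nr^d/D$. Both obey Assumption 2, since
$$\sum_{|x_i|\le r}\big(1+\log(r/|x_i|)\big)=N(r)+\int_0^rN(t)\,\frac{dt}t\le2Dnr^d.$$

*Random designs.* The empirical distribution function $F_n$ of uniform variables satisfies $\mathbb P(\sup_tF_n(t)/t>\lambda)=1/\lambda$ for $\lambda\ge1$ (Daniels, 1945). Applying this to the distances $|x_i|$ gives Assumption 1(a) with probability $1-O(1/D)$. Next, $\mathbb E\Gamma_r\succeq I/C$, and the entries of $\Gamma_r$ have variance $O(1/(nr^d))$. Chebyshev's inequality and a union bound over dyadic radii give Assumption 1(b) with the same probability. Other radii follow by comparison with the next smaller dyadic radius.

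### 7.2 Upper Bounds

**Lemma 1.** (Oversmoothing $\implies$ parabola) *Suppose that Assumption 2(a) holds, $\xi\to0$, $r\to0$, $\sum_iw_i^2\to0$ and $b_1=O(1)$. Suppose also that*
$$\sup_\varphi\Big|\sum_iw_i\varphi(\mu_i)-\varphi(0)\Big|\to0,\tag{8}$$
*where $\varphi$ ranges over the 1-Lipschitz functions bounded by one. Put $q=b_0+\zeta+v(0)-b_1^2$. Then, under general noise, $\min Q=\sigma^2(q+o_p(1))$. If $\beta$ is any random level with $W=\beta/\sigma^2-q=O_p(1)$, then the normalization of $(\beta-Q)_+$ is $\simeq\mathrm{Epa}(b_1,W)$.*

*Proof.* Let $\tilde w_i=w_i\rho''(m_i)/2$. Expanding $\rho$ around each $m_i$ gives
$$\frac{Q(\sigma t)}{\sigma^2}=b_0+\zeta-2b_1t+\sum_i\tilde w_i(e_i-t)^2+O\Big(\xi\sum_i|w_i||e_i-t|^3\Big).$$
We have $\sum_i\tilde w_i\to1$ by (8). Since $r\to0$, (7) and the continuity of $v$ give $\sum_i\tilde w_iv(x_i)\to v(0)$. Since $\sum_i\tilde w_i^2\to0$, Chebyshev's inequality gives $\sum_i\tilde w_ie_i\to0$ and $\sum_i\tilde w_ie_i^2\to v(0)$ in probability. Hence, uniformly for bounded $t$,
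$$Q(\sigma t)/\sigma^2=q+(t-b_1)^2+o_p(1).\tag{9}$$

Let $\rho_1$ denote $\rho$ with $h=1$. The translates of $\rho_1$ and $\rho_1''$ are uniformly bounded and Lipschitz. By (8) and $\xi\sum_i|w_i||e_i|=o_p(1)$, we have uniformly in $y\in\mathbb R$
$$Q(hy)/h^2=\rho_1(y)+o_p(1),\qquad Q''(hy)=\rho_1''(y)+o_p(1).$$
With probability tending to one, $Q$ is therefore convex on $[-h/2,h/2]$ and exceeds $h^2/5$ outside this interval. Moreover, $Q(0)=o_p(h^2)$. These facts and (9) give the value of $\min Q$.

Now set $\Psi(t)=(\beta-Q(\sigma t))/\sigma^2$. Equation (9) gives the first requirement of Definition 1. With probability tending to one, the values of $\Psi$ at $b_1\pm(\sqrt{W_+}+\epsilon)$ are negative and smaller than $\Psi(b_1)$. Concavity then makes $\Psi$ negative beyond these points as long as $|\sigma t|\le h/2$. It is also negative for $|\sigma t|>h/2$, because $\beta=Q(0)+O_p(\sigma^2)=o_p(h^2)$. ∎

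**Lemma 2.** (Positivity $\implies$ negligible first normalization) *Suppose that Assumptions 1 and 2 hold, $n\sigma^d\to0$, $\xi\to0$ and $r=O(h)$. Put $L=\log(1/\xi)$ and $G(t)=\sum_iw_i\exp(t\mu_i-\mu_i^2/2)$. If*
$$\sup_{|t|\le3\sqrt L}|G(t)-1|\to0,\tag{10}$$
*then $Z-1=o_p(\xi^2)$ under general noise. Condition (10) holds if $\max_{w_i\ne0}|\mu_i|=O(1/L)$.*

*Proof.* At most $Dnr^d=o(\xi^{-d})$ weights are non-zero. By the exponential moment bound, all corresponding noises satisfy $\xi|e_i|\le1$ with probability tending to one. On this event, $y_i=Y_i/h=\mu_i+\xi e_i$ satisfies $|y_i|\le C$. We have
$$\widehat g(ht)=\delta_h(ht)\sum_iw_i\exp(ty_i-y_i^2/2).$$
For $|t|\le3\sqrt L$, the sum differs from $G(t)$ by at most $\xi e^{C\sqrt L}\sum_i|w_i||e_i|=o_p(1)$. Thus $\widehat g>0$ on $|z|\le3h\sqrt L$ with probability tending to one. In that case
$$Z-1\le\Lambda\,\mathbb P\big(|U|>3\sqrt L-C\big)=o(e^{-2L}).$$
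The last claim follows from $\sum_iw_i=1$ and $\sum_i|w_i|\le\Lambda$. ∎

**Lemma 3.** (Parabola $\implies$ loss at least $\varepsilon_*$) *The distance $\|\mathrm{Epa}(b,W)-\phi\|_2$ has a unique minimizer $(0,W_*)$. If $\widehat f\simeq\mathrm{Epa}(b,W)$ under standard noise, then $\mathcal L\ge\varepsilon_*-o_p(1)$. In this case, $\mathcal L\to\varepsilon_*$ in probability if and only if $(b,W)\to(0,W_*)$ in probability.*

*Proof.* The density $\mathrm{Epa}(b,W)$ is a mixture of uniform densities centered at $b$. Its inner product with $\phi$ is therefore uniquely maximized at $b=0$. For $J(a)=\|\mathrm{Epa}(0,a^2)-\phi\|_2^2$, differentiation gives
$$J'(a)=\frac3{2a^2}\Big(\psi(a)-\frac25\Big),\qquad\psi(a)=\int_{-a}^a\Big(1-\frac{3t^2}{a^2}\Big)\phi(t)\,dt.$$
We have $\psi(0+)=0$, $\psi(\infty)=1$, and $\psi'(a)=6a^{-3}\int_{-a}^at^2\phi(t)\,dt-4\phi(a)>0$. The minimizer is thus the unique root of $\psi(a)=2/5$, which is $a\approx1.998$.

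On $\{W>\epsilon\}$, Definition 1 shows that $\mathcal L$ is within $o_p(1)$ of the relative error of $\mathrm{Epa}(b,W)$. On $\{W\le\epsilon\}$, the support of $\widehat f$ has length at most $4\sqrt\epsilon\,\sigma$, outside an event of vanishing probability. Then $\mathcal L\ge1-C\sqrt\epsilon$. Taking $\epsilon$ small, the remaining claims follow from continuity, uniqueness and the tightness of $(b,W)$. ∎

**Proof of Theorem 2.** The choice of $r$ gives
$$r^{s+1}=o(\sigma^2),\qquad nr^{d-2}\sigma^2=(n\sigma^\alpha)^{2/d}\to\infty,\qquad nr^d=\sigma^{4/(s+1)-2}\to\infty.$$
Let $P$ be the Taylor polynomial of $m$ at zero of degree $\lceil s\rceil-1$. On the ball of radius $r$, we have $|m-P|\le Cr^s$ and $|m|+|P|\le Cr$. Hence
$$|\rho(m)-\rho(P)|\le Cr^{s+1},\qquad|\rho'(m)-\rho'(P)|\le Cr^s.$$
The functions $\rho\circ P$ and $\rho'\circ P$ vanish at zero. Their derivatives of each fixed order are uniformly bounded on $\mathcal X$ because $h$ is fixed. Polynomial reproduction therefore makes their weighted sums $O(r^{\lceil s\rceil+1})$. Since $r^s\le r^{(s+1)/2}=o(\sigma)$, we conclude that $b_0\to0$ and $b_1\to0$.

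Next, $\sum_iw_i^2\le C/(nr^d)\to0$ and $V\le C/(nr^{d-2}\sigma^2)\to0$. Conditions (8) and (10) hold because $\max_{w_i\ne0}|\mu_i|\le Cr=o(1/L)$. Lemma 2 gives $\Delta=o_p(\sigma^2)$, and $\kappa=c\sigma^2$ by construction. Apply Lemma 1 with $\beta=\kappa-\Delta$. ∎

### 7.3 Lower Bounds

Throughout this subsection, we assume the hypotheses of Theorem 3. The noise is standard unless stated otherwise. Informativeness provides a $\gamma>0$ such that the event $\mathcal A=\{\mathcal L\le1-\gamma\}$ has probability at least $\gamma$, for all $m\in\mathcal H^s$ and all small $\sigma$. We repeatedly use that $\mathcal A$ intersects every event of probability greater than $1-\gamma$.

**Lemma 4.** (Small loss $\implies$ tangency) *There are constants $A,c_1>0$ with the following property. On $\mathcal A$, the interval $I=[-A\sigma,A\sigma]$ satisfies*
$$\int_I\widehat f\ge c_1,\qquad\big|\{z\in I:\widehat f(z)>0\}\big|\ge c_1\sigma .$$
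*Moreover, $|F(0)|\le C\sigma^2$ and $|F'(0)|\le C\sigma$ on $\mathcal A$.*

*Proof.* Expanding the square in $\mathcal L\le1-\gamma$ gives $\int\widehat ff\ge\gamma\|f\|_2^2/2=\gamma/(4\sqrt\pi\sigma)$. On the other hand,
$$\sigma\int\widehat ff\le\phi(0)\int_I\widehat f+\phi(A).$$
Taking $A$ large proves the first claim. The second follows from the Cauchy–Schwarz inequality and $\|\widehat f\|_2\le2\|f\|_2$, after decreasing $c_1$.

Let $z_1$ maximize $F$ on $I$, and put $a=F(z_1)>0$ and $a'=|F'(z_1)|$. Since $|F''|\le2\Lambda$, we have $F\ge a+a'y-\Lambda y^2$ at distance $y$ on one side of $z_1$. Therefore
$$\max\Big\{\frac{2a^{3/2}}{3\sqrt\Lambda},\ \frac{a'^3}{6\Lambda^2}\Big\}\le\int F_+\le\frac1{c_1}\int_IF_+\le\frac{2A\sigma a}{c_1}.\tag{11}$$
This gives $a\le C\sigma^2$ and then $a'\le C\sigma$. A Taylor expansion from $z_1$ to zero completes the proof. ∎

**Lemma 5.** (Informative $\implies$ oversmoothing) *We have*
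$$r=O(1),\qquad r/\sigma\to\infty,\qquad h/\sigma\to\infty,\qquad \kappa=O(\sigma^2),\qquad r=O(h).$$

*Proof.* By (7), $\mathcal S_M$ is non-empty for a large constant $M$. Hence $r\le M$ and $Dn(Mr)^d\ge1$. Since $n\sigma^d\to0$, we obtain $r/\sigma\to\infty$.

We need one consequence of (7). For every $\tau>0$, there is an $\epsilon>0$ such that for each $\sigma$ some unit vector $\theta$ satisfies
$$\sum_i|w_i|\,\mathbb 1\{|\theta^\top x_i|\le\epsilon r\}\le\tau.\tag{12}$$
Indeed, the average of the left side over uniform $\theta$ is at most $\Lambda/\log M+\Lambda\,\mathbb P(|\theta_1|\le\epsilon M)$.

*The width $h$.* Suppose that $h=O(\sigma)$ along a subsequence. For every interval $J$,
$$\mathbb E\int_J|\widehat g|\le\sum_i|w_i|\,\mathbb P\big(m_i+\sqrt{h^2+\sigma^2}\,U\in J\big).\tag{13}$$
The same bound holds for the complement of an interval. Fix $\tau$, take $\theta$ from (12), and let $m(u)=B\sigma\,\theta^\top u/r$. This function belongs to $\mathcal H^s$ for small $\sigma$. For a large constant $B$, (12) and (13) give $\mathbb E\int_I|\widehat g|\le2\tau$. The event
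$$\mathcal B=\Big\{\int_I|\widehat g|\le4\tau/\gamma\Big\}$$
thus has probability at least $1-\gamma/2$. On $\mathcal A\cap\mathcal B$, Lemma 4 gives $c_1\sigma\eta\le4\tau/\gamma$, because $\widehat g>\eta$ wherever $\widehat f>0$. As $\tau$ is arbitrary, $\sigma\eta\to0$.

Now fix $\tau<c_1\gamma/16$. By (7) and (13), there is a constant $B'$ such that $J=[-B'\sigma,B'\sigma]$ satisfies $\mathbb E\int_{J^c}|\widehat g|\le\gamma/8$. With probability at least $1-\gamma/4$, we then have $\int_J\widehat g\ge1/2$. For small $\sigma$, this implies
$$\int(\widehat g-\eta Z)_+\ge\tfrac12-2B'\sigma\eta\Lambda\ge\tfrac14 .$$
On the intersection with $\mathcal B$, we get $\int_I\widehat f\le16\tau/\gamma<c_1$. This intersection has probability at least $1-3\gamma/4$, which contradicts Lemma 4. Hence $h/\sigma\to\infty$.

*The level $\kappa$.* We have $\bar\eta\le\Lambda$, since otherwise $\widehat f$ always vanishes. Take $m=0$ and put $\bar Y=\sum_iw_iY_i$. Expand each $\delta_h(z-Y_i)$ around $\bar Y$. The linear terms cancel, so
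$$Z-1\le\|\widehat g-\delta_h(\cdot-\bar Y)\|_1\le Ch^{-2}\sum_i|w_i|(Y_i-\bar Y)^2=O_p(\xi^2).$$
Thus $\Delta=O_p(\sigma^2)$. We also have $\mathbb E|Q(0)|\le\Lambda\sigma^2$. The non-random number $\kappa=F(0)+\Delta+Q(0)$ is therefore $O(\sigma^2)$ by Lemma 4.

*The bandwidth $r$.* Suppose that $r/h\to\infty$ along a subsequence. Take $m(u)=\theta^\top u$, with $\theta$ from (12) for $\tau=1/4$. Then
$$\frac{Q(0)}{2h^2}=1-\sum_iw_ie^{-\mu_i^2/2}+O_p(\xi)\ge\frac34-o_p(1).$$
Hence $F(0)\le\kappa-Q(0)\le-h^2$ with probability tending to one. This contradicts Lemma 4. ∎

**Lemma 6.** (Tangency $\implies$ moment conditions) *For every sequence $m\in\mathcal H^s$, the numbers $b_0$, $b_1$ and $V$ are bounded. Moreover, $\Delta=o_p(\sigma^2)$ under general noise.*

*Proof.* First suppose that $\Delta=o_p(\sigma^2)$ under standard noise for the sequence at hand. Since $|\rho''|\le2$ and $\kappa=O(\sigma^2)$,
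$$F(0)/\sigma^2=-b_0-\zeta+O_p(1),\qquad F'(0)/\sigma=2b_1+O_p(1).$$
Lemma 4 gives $b_1=O(1)$. It also shows that the $\mathcal N(b_0,V)$ variable $b_0+\zeta$ lies in a fixed bounded interval with probability at least $\gamma/2$. This forces $V=O(1)$ and then $b_0=O(1)$.

By Lemma 2, it remains to prove (10) for every sequence $m$. We do so by extrapolating from small multiples of $m$. If $|\lambda|\le1/L$, then $\lambda m$ belongs to $\mathcal H^s$ and satisfies the last condition of Lemma 2. The preceding paragraph therefore applies to $\lambda m$. Uniformly in $|\lambda|\le1/L$, it gives
$$H(\lambda):=\sum_iw_i(1+\lambda\mu_i)e^{-\lambda^2\mu_i^2/2}-1=\xi\,b_1(\lambda m)-\tfrac12\xi^2\,b_0(\lambda m)=O(\xi).$$

Put $S_j=\sum_iw_i\mu_i^j$. Since $r=O(h)$, Assumption 2 gives $|S_j|\le\Lambda C_1^j$ for a constant $C_1$. We have
$$H(\lambda)=\sum_{j\ge1}a_jS_j\lambda^j,\qquad |a_j|=\frac1{2^{\lfloor j/2\rfloor}\lfloor j/2\rfloor!}\in\Big[\frac1{j!},1\Big].$$
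Let $H_K$ be the truncation of this series at degree $K=\lceil L\rceil$. On $[-1/L,1/L]$, the remainder is at most $\Lambda\sum_{j>K}(C_1/L)^j=O(\xi)$. Thus $H_K=O(\xi)$ there.

Markov's polynomial inequality states that $\|P'\|_\infty\le K^2L\|P\|_\infty$ on this interval, for every polynomial $P$ of degree at most $K$. Applying it $j$ times gives, for small $\sigma$,
$$|S_j|\le|H_K^{(j)}(0)|\le C\xi(K^2L)^j\le\xi^{1/2},\qquad1\le j\le L^{3/4}.$$
Consequently $|S_j|\le\xi^{1/2}+\Lambda2^{-L^{3/4}}(2C_1)^j$ for all $j\ge1$.

Finally, write $e^{ty-y^2/2}=\sum_jP_j(t)y^j$. For $y\ge0$, we have $\sum_j|P_j(t)|y^j\le e^{|t|y+y^2/2}$. For $|t|\le3\sqrt L$, it follows that
$$|G(t)-1|=\Big|\sum_{j\ge1}P_j(t)S_j\Big|\le\big(\xi^{1/2}+\Lambda2^{-L^{3/4}}\big)e^{C\sqrt L}\to0 .$$
This is (10). ∎

**Lemma 7.** (Moment conditions $\implies$ the constraints (3)) *We have*
$$nr^{d-2}\sigma^2\ge1/C,\qquad r^{s+1}\le C\sigma^2,\qquad\sum_iw_i^2\to0.$$
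*Moreover, some weight is negative for all small $\sigma$.*

*Proof.* Fix $M$. Every $x_i$ with $i\in\mathcal S_M$ has a coordinate $x_{ij}$ whose absolute value lies between $r/(M\sqrt d)$ and $Mr$. Since $r=O(h)$, this coordinate satisfies
$$|\rho'(x_{ij})|\ge r/C_M,\qquad\rho(x_{ij})\ge r^2/C_M.$$
Sum the bounds $V=O(1)$ over the $d$ functions $m(u)=u_j$. We obtain
$$\sum_{i\in\mathcal S_M}w_i^2\le C_M'\,\sigma^2/r^2\to0.$$
The other squared weights sum to at most $(\Lambda/\log M)^2$, so $\sum_iw_i^2\to0$.

Now fix $M$ with $\Lambda/\log M\le1/2$. The Cauchy–Schwarz inequality gives
$$\frac14\le\Big(\sum_{i\in\mathcal S_M}w_i\Big)^2\le N(Mr)\sum_{i\in\mathcal S_M}w_i^2\le Cnr^{d-2}\sigma^2 .$$
If all weights were non-negative along a subsequence, then summing $b_0=O(1)$ over the same $d$ functions would give $r^2=O(\sigma^2)$. This contradicts Lemma 5.

It remains to bound $r$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported away from zero, and equal to one on $1/M\le|y|\le M$. Then $\sum_iw_i\chi(x_i/r)\ge1/2$. For a small constant $\tau>0$, define
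$$m^{(j)}(u)=\tau u_j\Big(1+\frac{\tau r^{s+1}\chi(u/r)}{|u|^2}\Big),\qquad j=1,\dots,d.$$
The difference $m^{(j)}(u)-\tau u_j$ equals $\tau^2r^s$ times a fixed smooth, compactly supported function of $u/r$. Since $r=O(1)$, we have $m^{(j)}\in\mathcal H^s$ when $\tau$ is small.

The derivative of $\rho$ with respect to $t^2$ is $e^{-t^2/2h^2}$. It equals $1+O(\tau^2)$ for $|t|\le C\tau r$. The mean value theorem therefore gives
$$\sum_{j=1}^d\Big[\rho\big(m^{(j)}(u)\big)-\rho(\tau u_j)\Big]=2\tau^3r^{s+1}\chi(u/r)\big(1+O(\tau)\big),$$
where the implied constant does not depend on $u$, $\tau$ or $\sigma$. Set $u=x_i$, multiply by $w_i$ and sum over $i$. The left side becomes $O(\sigma^2)$ by Lemma 6. The right side becomes at least $\tau^3r^{s+1}/2$ for a small fixed $\tau$. Hence $r^{s+1}=O(\sigma^2)$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemmas 5 and 7.

For part (b), Lemmas 5–7 supply every hypothesis of Lemma 1 except (8). Let $\nu$ be the signed measure with mass $w_i$ at each $\mu_i$ and an additional mass $-1$ at zero. Its total variation measures are bounded and tight, by (7) and $r=O(h)$.

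Let $\nu_\infty$ be any subsequential weak limit. Apply Lemma 6 to $\lambda m$ for a fixed $\lambda\in(0,1]$. Since $\xi\to0$, the bounds on $b_0$ and $b_1$ give
$$\int e^{-\lambda^2y^2/2}\,d\nu_\infty(y)=\int ye^{-\lambda^2y^2/2}\,d\nu_\infty(y)=0 .$$
Differentiating repeatedly in $\lambda^2$ at $\lambda^2=1/2$ shows that all moments of $e^{-y^2/4}d\nu_\infty(y)$ vanish. The Fourier transform of this measure is entire, so $\nu_\infty=0$. Thus $\nu\to0$ weakly. Tightness and the Arzelà–Ascoli theorem make the convergence uniform over the functions in (8).

Lemma 1 with $\beta=\kappa-\Delta$ now proves part (b), with
$$b=b_1,\qquad c=\kappa/\sigma^2-b_0+b_1^2 .$$

For part (c), consider standard noise. Lemma 3 gives $\mathcal L\ge\varepsilon_*-o_p(1)$, so $R\to\varepsilon_*$ forces $\mathcal L\to\varepsilon_*$ in probability. Lemma 3 then gives $b\to0$ and $c-1-\zeta\to W_*$ in probability. Since $\zeta\sim\mathcal N(0,V)$ and $c$ is non-random, we obtain $V\to0$ and $c\to1+W_*$. The numbers $b$, $c$ and $V$ do not depend on the noise law. Under general noise we therefore have $\zeta=o_p(1)$, and part (b) gives the claim. ∎

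### 7.4 Remaining Proofs

**Proof of Theorem 1.** Suppose that $n\sigma^\alpha\to0$. Then $n\sigma^d\to0$ as well. If $R^*$ does not tend to one, then some subsequence admits informative tunings. For $d\ge2$, Lemma 7 gives
$$1\le Cnr^{d-2}\sigma^2\le Cn\sigma^{2+2(d-2)/(s+1)}=Cn\sigma^\alpha,$$
which is a contradiction. For $d=1$, Lemmas 5 and 7 give $n\sigma\ge r/(C\sigma)\to\infty$, which is again a contradiction.

In the middle regime, Theorem 2 with $c=1+W_*$ and Lemma 3 give $\limsup R^*\le\varepsilon_*$. Along any informative subsequence, Theorem 3(b) and Lemma 3 give $\liminf R\ge\varepsilon_*$. Hence $R^*\to\varepsilon_*$. By Theorem 3(a), no subsequence of tunings with $\eta=0$ is informative.

Finally, suppose that $n\sigma^d\to\infty$. Take $\eta=0$ and equal weights on the ball of radius $r$, with
$$r=h=\sigma(n\sigma^d)^{-1/(d+2)}=o(\sigma).$$
Then $\widehat f=\widehat g$. Its mean is a mixture of $\mathcal N(m_i,\sigma^2+h^2)$ densities with $|m_i|=o(\sigma)$, so its integrated squared bias is $o(1/\sigma)$. Its integrated variance is at most $C/(nr^dh)=o(1/\sigma)$. Since $\|f\|_2^2=1/(2\sqrt\pi\sigma)$, we get $R\to0$. ∎

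**Proof of Proposition 1.** Let $m(u)=\theta^\top u$, where $\theta$ has a smooth density supported in the unit ball, with characteristic function $\Pi$. Let $k_i(\omega)$ be the Fourier transform of $K_i$, and put $a=e^{-\sigma^2\omega^2}$. Given $\theta$, the mean squared error at frequency $\omega$ equals
$$a\Big|\sum_ik_i(\omega)e^{\mathrm i\omega\theta^\top x_i}-1\Big|^2+(1-a)\sum_i|k_i(\omega)|^2 .$$
Put $B(\omega)=\sum_i|\Pi(\omega x_i)|^2$. By the Jensen and Cauchy–Schwarz inequalities, the average of this error over $\theta$ is at least
$$\min_{y\ge0}\Big\{a\big(1-y\sqrt{B(\omega)}\big)_+^2+(1-a)y^2\Big\}=\frac{a(1-a)}{1-a+aB(\omega)}.$$
The rapid decay of $\Pi$ and Assumption 1(a) give $B(\omega)\le Cn|\omega|^{-d}$. Hence $B(t/\sigma)\to0$ for each $t\ne0$. Plancherel's identity and Fatou's lemma now give
$$\liminf\sup_m\mathbb E\mathcal L\ge\pi^{-1/2}\int e^{-t^2}dt=1.$$

For the second claim, use the tuning of Theorem 2. Draw $c$ uniformly from a short fixed interval around $1+W_*$, independently of the data. Then $\mathcal L\le\varepsilon_*+\epsilon$ with probability tending to one, so it suffices to prove uniform integrability.

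Let $F^*=\max F$. If $F^*\le0$, then $\mathcal L=1$. Otherwise the first inequality in (11), applied at a global maximizer, gives $\|\widehat f\|_2^2\le\max\widehat f\le C/\sqrt{F^*}$. Hence $\mathcal L\le2+C(F^*/\sigma^2)^{-1/2}$. Given the data, $F^*/\sigma^2$ is an affine function of $c$ with slope $Z\ge1$. Integrating over $c$ shows that $\mathbb E\mathcal L^{3/2}$ is bounded. ∎

**Proof of Proposition 2.** We have $\widehat H=\delta_h(0)(1-\min Q/2h^2)$. Threshold (5) therefore gives $\widehat f\propto(\beta-Q)_+$ with $\beta=6\min Q$. The proof of Theorem 2 verifies the hypotheses of Lemma 1 with $q=v(0)+o_p(1)$. Thus $W=5v(0)+o_p(1)$, which proves part (a).

For part (b), take $r=\sigma^{1/s}(n\sigma^{d/s})^{-1/(2d)}$. Then $nr^d\to\infty$ and $r^s=o(\sigma)$. As in the proof of Theorem 2, we obtain $\sum_iw_i^2\to0$, $b_1\to0$ and (8). Threshold (6) gives $\beta=\min Q+W_*\sigma^2$. Lemma 1 requires no bound on $b_0$ or $V$, and it yields $\widehat f\simeq\mathrm{Epa}(0,W_*)$. Hence $R\to\varepsilon_*$.

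Conversely, suppose that $n\sigma^{d/s}\to0$. By Assumption 1(a), no design point lies within distance $t=(2Dn)^{-1/d}$ of $x$. Multiples of a smooth bump supported in this ball give members of $\mathcal H^s$ with identical data distributions. Their values at $x$ fill an interval of length at least $t^s/C$, and $t^s/\sigma\to\infty$.

Fix $\gamma>0$. The first claim of Lemma 4 holds for any probability density with loss at most $1-\gamma$. Choose a diverging number of the bump functions whose values at $x$ are more than $2A\sigma$ apart. A single density can have loss at most $1-\gamma$ for at most $1/c_1$ of them. Averaging over these functions gives $\liminf R\ge1-\gamma$. As $\gamma$ is arbitrary, $R\to1$. ∎
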